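# Dynamic message passing in $O(t^D)$ operations per edge for pairwise models with unidirectional dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic message-passing equations give the exact marginals of irreversible processes on trees. Lokhov, Mézard and Zdeborová conjectured that $t$ steps of a model with $M$ neighbor-dependent transitions cost $t^{2M-1}$ operations per edge, and asked whether this cost is minimal. We consider discrete-time pairwise models with a fixed number of states and independent initial conditions. We derive equations, exact on trees, that take $O(t^D)$ operations per edge, where $D$ is the position of the last neighbor-dependent transition. This lowers $t^3$ to $t^2$ for rumor spreading, and $t^{2M-1}$ to $t^M$ when all transitions depend on the neighbors. We also prove two matching worst-case lower bounds for every $D\ge2$, with edge-dependent parameters. For time-dependent parameters, continuous exact messages need $\Omega(t^D)$ real components. Under the randomized strong exponential time hypothesis, no exact algorithm polynomial in the size of the tree and of the parameters has a smaller exponent, even for time-independent parameters on a star.

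## I. Introduction

Epidemics, rumors and other cascades on networks are often modeled by unidirectional dynamics, in which a node never revisits a state. A basic task is to compute, on a given network, the probability of each state of each node up to time $t$. On trees, the dynamic cavity method does this exactly by taking whole trajectories as variables [1, 2], but in general its cost is exponential in $t$. For the susceptible-infected-recovered (SIR) model, it reduces to dynamic message-passing (DMP) equations of linear cost [3, 4].

Lokhov, Mézard and Zdeborová [5] extended DMP to models with several non-trivial, that is neighbor-dependent, transitions. Their equations cost $O(t^3)$ per edge for rumor spreading and $O(t^5)$ for a four-state model. They conjectured the growth $t^{2M-1}$ for $M$ non-trivial transitions, and asked for either a faster scheme or a proof of minimality.

The closest later result is due to Sun, Saad and Lokhov [6], who obtained exact equations of cost $O(t^2)$ per edge for two collaborating infections. Matrix-product methods [7, 8] treat more general dynamics, but owe their speed to a truncation. Cocomello, Davydov and Ramanan [9] state a finite system of differential equations for ensemble averages, in continuous time and with site-independent rates. To our knowledge, the exponent of the single-instance problem has remained open.

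In this paper we determine this exponent for pairwise models, with lower bounds in the two senses made precise in Section IV. The relevant parameter is the *depth* $D$, the position of the last non-trivial transition. The costs per edge are as follows.

| Model | Ref. [5] | This paper |
|---|---|---|
| SI, SIR | $t$ | $t$ |
| Rumor spreading | $t^3$ | $t^2$ |
| Four-state model | $t^5$ | $t^3$ |
| $M$ transitions, all non-trivial | $t^{2M-1}$ (conjectured) | $t^M$ |

The lower bounds also show that $t^{2M-1}$ can be too optimistic, because spontaneous transitions that precede a non-trivial one raise the exponent.

Several of our tools have earlier sources. Writing a transition probability as a difference of products is standard [5, 10, 11]. So is aggregating one or two flipping times through partial sums [10, 12]. The new step in the upper bound is an order of summation that never holds more than $D-1$ flipping times at once. Our hardness proof uses Plaisted's encoding of truth assignments by roots of unity [13], whose finite-field form appears in [14], and the splitting of variables into groups as in [15].

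Section II defines the models. Section III presents the equations and Section IV the lower bounds. The proofs are in Appendices A–D.

## II. Pairwise models with unidirectional dynamics

Let $G=(V,E)$ be a graph with $N$ nodes, none isolated. Node $i$ has a state $\sigma_i^s\in\{0,\dots,K-1\}$ at time $s$. The initial states are independent, with arbitrary laws $P^i_z(0)$. The number $K$ is fixed, and implicit constants may depend on it.

Step $s$ leads from time $s$ to time $s+1$. In this step, a node $i$ in state $x$ receives one *proposal* from each neighbor, and one spontaneous proposal. All proposals are states $\ge x$, drawn independently given the current configuration. The node moves to the largest of them. The parameters are:

- $Q^s_{ki}(y\mid x,z)$, the probability that a neighbor $k$ in state $z$ proposes a state $\le y$;
- $r_i^s(\cdot\mid x)$, the law of the spontaneous proposal, with distribution function $Q_i^s(\cdot\mid x)$.

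The *depth* is the least $D\ge1$ such that neighbors always propose $x$ to a node in a state $x\ge D$. If all transitions have the form $a-1\to a$, the last non-trivial one is $D-1\to D$. In that case we say that $k$ *pushes* $i$ when it proposes the next state.

This class contains all the pairwise models of [5], and also allows transitions that skip states. It does not cover general threshold rules, such as that of the random field Ising model.

The lower bounds concern two models with states $0,\dots,D$.

- In the **minimal model** $\mathcal M_D$, a node in state $a<D$ can be pushed only by a neighbor in state $\max(a,1)$, and nothing happens spontaneously. Here $M=D$. For $D=2$ and $D=3$ these are the rumor spreading and four-state models of [5].
- In the **late-interaction model** $\mathcal L_D$, the first $D-1$ transitions are spontaneous. The last is caused by a push, whose probability depends on the state of the neighbor. Here $M=1$.

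## III. Dynamic message-passing equations

### A. Marked trajectories

The largest proposal $Y$ received in state $x$ satisfies, for $x'\ge x$,

$$\mathbb 1[Y=x']=\sum_{y:\ x\le y\le x'\le y+1}(-1)^{x'-y}\,\mathbb 1[Y\le y]. \tag{1}$$

Each indicator on the right factorizes over the proposals. We therefore define a *marked trajectory* of length $t$ as a sequence

$$h=(x^0,y^0,x^1,\dots,y^{t-1},x^t),\qquad x^s\le y^s\le x^{s+1}\le y^s+1 .$$

The mark $y^s$ has two possible values when the state changes, and equals $x^s$ otherwise. We write $h^-$ for $h$ without its last step.

Let $\mathcal H_t$ be the set of marked trajectories of length $t$ with $x^t<D$. For $t\ge1$, let $\mathcal H_t^+$ be the set of those with $x^{t-1}<D$. An element of $\mathcal H_t$ has at most $D-1$ flips, so both sets have $O(t^{D-1})$ elements. The node and edge weights are

$$W_i(h)=P^i_{x^0}(0)\prod_{s<t}(-1)^{x^{s+1}-y^s}Q_i^s(y^s\mid x^s), \tag{2}$$

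$$A_{ik}(h,\tilde h)=\prod_{s<t}Q^s_{ki}(y^s\mid x^s,\tilde x^s)\,Q^s_{ik}(\tilde y^s\mid \tilde x^s,x^s). \tag{3}$$

### B. Computational scheme

We start from $\psi^{k\to i}(h;z)=P^k_z(0)$ for $h\in\mathcal H_0$. At time $t\ge1$ we first compute, for $h,\tilde h\in\mathcal H_t^+$,

$$\theta^{k\to i}(h)=\sum_z Q^{t-1}_{ki}(y^{t-1}\mid x^{t-1},z)\,\psi^{k\to i}(h^-;z), \tag{4}$$

$$\mu^{k\to i}(\tilde h)=W_k(\tilde h)\prod_{l\in\partial k\setminus i}\theta^{l\to k}(\tilde h). \tag{5}$$

Then, for $h\in\mathcal H_t$,

$$\begin{aligned}\psi^{k\to i}(h;z)={}&\sum_{\tilde h\in\mathcal H_t^+:\ \tilde x^t=z}A_{ik}(h,\tilde h)\,\mu^{k\to i}(\tilde h)\\&+\sum_{z'\ge D}r_k^{t-1}(z\mid z')\,Q_{ki}^{t-1}(y^{t-1}\mid x^{t-1},z')\,\psi^{k\to i}(h^-;z').\end{aligned} \tag{6}$$

The marginals follow from

$$P^i_z(t)=\sum_{h\in\mathcal H_t^+:\ x^t=z}W_i(h)\prod_{k\in\partial i}\theta^{k\to i}(h)+\sum_{z'\ge D}r_i^{t-1}(z\mid z')P^i_{z'}(t-1). \tag{7}$$

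On a tree the messages are probabilities in a *cavity dynamics*. In this dynamics the states $x^0,\dots,x^t$ are imposed on $i$, and the branch behind $k$ evolves freely. Then:

- $\theta^{k\to i}(h)$ is the probability that, at every step $s<t$, the proposal of $k$ to $i$ is at most $y^s$;
- $\psi^{k\to i}(h;z)$ is the probability that this happens and that $\sigma_k^t=z$.

Evaluated term by term, the first sum in (6) costs $t^{2D-2}$ per step, and hence $t^{2D-1}$ in total. Appendix B evaluates it for all $h$ together in $O(t^{D-1})$ operations.

**Theorem 1.** *For every pairwise model of depth $D$ on any graph, Eqs. (4)–(7) can be iterated up to time $t$ with $O(|E|t^D)$ additions, subtractions and multiplications, and a working memory of $O(|E|t^{D-1})$ numbers. The value $P^i_z(t)$ is exact whenever the nodes within distance $t$ of $i$ induce a tree.*

*If $G$ is a tree and the parameters are $b$-bit rationals, then $t^D\,\mathrm{poly}(N,b,\log t)$ bit operations suffice to compute all marginals up to time $t$, either to within $2^{-b}$ or modulo a $b$-bit prime that divides no denominator.*

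Exactness and precision are proved in Appendix A, and the operation count in Appendix B.

### C. SIR and rumor spreading models

For the SIR model, $D=1$ and $\mathcal H_t$ has one element. The scheme is then that of [4, 5], where $\psi^{k\to i}(h;I)$ is denoted by $\phi^{k\to i}(t)$.

For rumor spreading, let $\lambda_{ki}$ and $\alpha_{ki}$ be the probabilities of the pushes $S\to I$ and $I\to R$. Besides two constant trajectories, $\mathcal H_t$ consists of pairs $(\tau,\epsilon)$. Here $\tau$ is the first time in state $I$, and $\epsilon=x^\tau-y^{\tau-1}$. With $\Gamma=(1-\alpha_{ki})(1-\alpha_{ik})$,

$$A_{ik}\big((\tau,\epsilon),(\tilde\tau,\tilde\epsilon)\big)=\begin{cases}\Gamma^{t-\tau}(1-\lambda_{ki})^{\tau-\tilde\tau-1+\epsilon},&\tilde\tau<\tau,\\ \Gamma^{t-\tau},&\tilde\tau=\tau,\\ \Gamma^{t-\tilde\tau}(1-\lambda_{ik})^{\tilde\tau-\tau-1+\tilde\epsilon},&\tilde\tau>\tau.\end{cases}$$

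In (6) with $z=I$, the terms with $\tilde\tau<\tau$ add up to $\Gamma^{t-\tau}(1-\lambda_{ki})^\epsilon U(\tau)$, where

$$U(1)=0,\qquad U(\tau+1)=(1-\lambda_{ki})U(\tau)+\sum_{\tilde\epsilon}\mu^{k\to i}(\tau,\tilde\epsilon).$$

A backward recursion gives the terms with $\tilde\tau>\tau$. Each step thus costs $O(t)$ per edge.

## IV. Lower bounds

### A. Size of the messages

A *branch* is a tree attached to a node $j$ by one edge, together with its parameters and initial laws. An *exact summary of size $R$* for the horizon $t$ is a map from branches to $\mathbb R^R$ with two properties:

- it is continuous in the parameters when the shape of the branch is fixed;
- two branches with the same summary, and the same parameters on the connecting edge, give the same marginals outside the branch up to time $t$, whatever the rest of the tree is.

The numbers that an exact DMP scheme sends from a branch to $j$ form such a summary. In our scheme they are the $O(t^D)$ values of $\theta$.

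**Theorem 2.** *Let $D\ge2$ and $L=\lfloor(t-1)/D\rfloor\ge2$. For $\mathcal M_D$ with edge- and time-dependent parameters, every exact summary has size $R\ge(L-1)^D$. For $D=2$, the same bound holds for $\mathcal L_2$ with node-, edge- and time-dependent parameters.*

This statement needs no complexity hypothesis. Its proof, in Appendix C, uses a branch with $O(t^D)$ nodes. Since $\mathcal L_2$ has $M=1$, messages of total size $O(t^{2M-1})$ cannot be exact on all trees for this model.

### B. Number of operations

To cover algorithms of any form, we use the randomized strong exponential time hypothesis (SETH) [16]. It states that for every $\eta>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $n$ variables in time $O(2^{(1-\eta)n})$.

**Theorem 3.** *Assume randomized SETH. Fix $D\ge2$, $\varepsilon>0$, and one of the models $\mathcal M_D$ and $\mathcal L_D$. Consider stars with $N$ nodes, center $c$, and node- and edge-dependent $b$-bit rational parameters. No bounded-error algorithm running in time $t^{D-\varepsilon}\,\mathrm{poly}(N,b)$ computes the marginals $P^c_{D-1}(s)$, $s\le t$, in either of the following senses:*

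*(a) for time-independent parameters, modulo a given $b$-bit prime that divides no denominator;*

*(b) for time-dependent parameters, to within $2^{-b}$.*

The proof is in Appendix D. Part (a) also excludes computing the marginals as exact reduced fractions in that time. Part (b) covers numerical algorithms that use division, fast transforms or rounding. Theorem 1 solves both tasks with exponent $D$. Under SETH, the model $\mathcal L_D$ shows that no function of $M$ alone bounds the exponent.

## V. Conclusion

For pairwise unidirectional models, DMP can be run in physical time with $O(t^D)$ operations per edge. In the worst case this exponent is optimal for the size of continuous exact messages with time-dependent parameters. Under randomized SETH it is also optimal for exact computation. This answers the question of [5] for the pairwise class.

The lower bounds use heterogeneous parameters and exact or highly accurate outputs. They do not exclude faster methods for homogeneous parameters, or faster approximations for time-independent ones. The exponent for multi-state threshold rules is also left open.

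## Appendix A: Derivation of the DMP equations

Let $G$ be a tree, and define $\theta$ and $\psi$ as the cavity probabilities of Section III B. We show that they satisfy (4)–(6). The initial condition is clear, and (4) follows by conditioning on the process up to time $t-1$.

Realize each proposal as a function of the relevant states and of its own independent uniform variable. Impose the states of $h$ on $i$, and fix a candidate trajectory $\tilde x^0,\dots,\tilde x^t$ for $k$. For each $l\in\partial k\setminus i$, run the branch behind $l$ with $\tilde x$ imposed on $k$, using the same random variables.

By induction on time, $k$ follows $\tilde x$ if and only if two conditions hold:

- $\sigma_k^0=\tilde x^0$;
- at each step $s<t$, the largest proposal to $k$, computed with $\tilde x$ imposed, is $\tilde x^{s+1}$.

Expand the second condition by (1). With $x$ and $\tilde x$ imposed, the following objects are independent: the branches behind the different $l$, the initial state and spontaneous proposals of $k$, and the proposals in each direction along $(ik)$. Hence the probability that $k$ follows $\tilde x$, and that its proposals to $i$ respect the marks of $h$, is

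$$\sum_{\tilde h\text{ with states }\tilde x}A_{ik}(h,\tilde h)\,W_k(\tilde h)\prod_{l\in\partial k\setminus i}\theta^{l\to k}(\tilde h).$$

Summing over $\tilde x$ with $\tilde x^{t-1}<D$ and $\tilde x^t=z$ gives the first term of (6).

If instead $\sigma_k^{t-1}=z'\ge D$, the last move of $k$ is spontaneous, and is independent of its last proposal to $i$. This gives the second term. The same argument without an imposed neighbor gives (7).

On a general graph, unroll (7). A node at distance $r$ from $i$ enters only through messages $\psi$ of length at most $t-r$, so nodes at distance $t$ enter only through their initial laws. The output is therefore the same on $G$ as on the induced ball of radius $t$. This also holds for the true marginal, which proves exactness when the ball is a tree.

**Precision.** The scheme has no divisions, so it can be run modulo a prime. For approximation on a tree, use fixed-point arithmetic with unit $\delta$. The exact values of $\theta$, $\psi$, $Q$ and $W$ have modulus at most one.

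Suppose that all $\theta^{l\to k}$, $l\ne i$, have errors at most $\eta$ up to time $t$. Here $\eta\ge\delta$ is below a sufficiently high fixed power of $1/(Nt)$. Then (5) has error $O((N+t)\eta)$.

The procedure of Appendix B makes a bounded number of passes. Each forms sums of at most $t$ entries with coefficients in $[0,1]$, so it increases magnitudes and errors by a factor polynomial in $t$. The last terms of (6) and (7) are substochastic linear maps, so errors made at different times only add in the $\ell^1$ norm.

The outgoing error is thus $(Nt)^{O(1)}\eta$. Induction from the leaves bounds all errors by $(Nt)^{O(N)}\delta$. It suffices to keep $b+O(N\log(Nt))$ bits.

## Appendix B: Summation over the flipping times

**Lemma 1.** *Let $D\ge2$ and $n\ge1$. For any array $F$ on $\mathcal H_n$, the sums $\sum_{\tilde h\in\mathcal H_n}A_{ik}(h,\tilde h)F(\tilde h)$ can be computed for all $h\in\mathcal H_n$ in $O(n^{D-1})$ operations.*

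*Proof.* The *type* of a marked trajectory consists of its initial state and the list of marks and new states at its flips. Fix the types of $h$ and $\tilde h$, and the relative order of their flips, including ties. There are boundedly many such cases, and we add their contributions.

Let $u_1<\dots<u_m$ be the steps at which at least one of the two trajectories flips. Put $u_0=-1$ and $u_{m+1}=n$. Let $I$ and $J$ index the flips of $h$ and of $\tilde h$. Then $I\cup J=\{1,\dots,m\}$ and $|I|,|J|\le D-1$.

Both states are constant between flips. Hence (3), multiplied by the indicator of the chosen order, has the form

$$\prod_{r=1}^m f_r(u_r)\prod_{r=0}^m L_r(u_r,u_{r+1}),\qquad L_r(u,v)=\mathbb 1[u<v]\prod_{u<s<v}c_r(s). \tag{B1}$$

Each value of $f_r$ or $c_r$ is a product of two parameters. We call the factors $L_r$ *links*. The links enforce the order. After extending $F$ by zero, we may therefore let every $u_r$ range freely over $\{0,\dots,n-1\}$. We must sum the product of $F$ and (B1) over the variables indexed by $J\setminus I$.

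We maintain an array indexed by $(u_r)_{r\in S}$, starting from $F$ and $S=J$. Whenever an unused factor of (B1) involves only variables in $S$ and the fixed endpoints, we multiply it into the array. Until $S=I$, we make the first applicable move in the following list.

1. If some $r\in S\setminus I$ has no unused link, sum over $u_r$ and remove $r$ from $S$.

2. Suppose some $r\in S\setminus I$ has exactly one unused link. Its other end $r'$ is not in $S$ and has not been summed, so $r'\in I\setminus S$. Sum over $u_r$ against this link, and replace $r$ by $r'$ in $S$. For $r'=r+1$, with the other variables fixed, the new array $H'$ is obtained from the old array $H$ by
$$H'(0)=0,\qquad H'(v+1)=c_r(v)H'(v)+H(v).$$
For $r'=r-1$ the recursion runs backwards.

3. Otherwise, add an index of $I\setminus S$ to $S$, copying the array along the new variable.

There are at most $m$ moves. The first two kinds do not increase $|S|$.

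Before a move of the third kind, let $e=|S\setminus I|$. Each of these $e$ indices has both its neighbors in $I\setminus S$. If $e\ge1$, their right neighbors and the left neighbor of the smallest are $e+1$ distinct indices. Thus $|I\setminus S|\ge e+1$. This also holds for $e=0$, because $S\ne I$. Therefore

$$|S|+1=|S\cap I|+e+1\le|I|\le D-1 .$$

Every array thus has at most $n^{D-1}$ entries, and each move costs $O(n^{D-1})$.

It remains to tabulate the links that are multiplied in directly. A link with a fixed endpoint costs $O(n)$. A link with two variable endpoints costs $O(n^2)$, and is multiplied in only when $2\le|S|\le D-1$. ∎

To evaluate (6), fix the last triples $(x^{t-1},y^{t-1},x^t)$ and $(\tilde x^{t-1},\tilde y^{t-1},\tilde x^t)$. The last factor of (3) is then a constant, and Lemma 1 applies with $n=t-1$. The case $t=1$ has constant size. For $D=1$, the set $\mathcal H_n$ has one element, and $A_{ik}$ is kept as a running product.

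Each $W_i(h)$ follows from $W_i(h^-)$ in $O(1)$ operations. For given $k$ and $\tilde h$, all the products (5) are obtained from prefix and suffix products in $O(|\partial k|)$ operations. One time step therefore costs $O(|E|t^{D-1})$, and needs only the arrays of the previous step. This completes the proof of Theorem 1.

## Appendix C: Derivation of the bound on the size of the messages

In this appendix and the next, all push probabilities that are not mentioned are zero. A *driver* for the transition $a\to a+1$ is a leaf that starts in state $\max(a,1)$ and is never pushed. It causes this transition in its neighbor with any prescribed probability at each step.

Put $I_a=\{(a-1)L+1,\dots,aL\}$ and $I_a^\circ=I_a\setminus\{aL\}$ for $1\le a\le D$. We build a branch with $(L-1)^D$ free parameters, all of which can be recovered from outside.

**The branch.** Its root $c$ is adjacent to $j$, starts in state $0$, and is never pushed by $j$. Let $\tau_a$ be the first time at which $c$ is in state $a$, with $\tau_D$ truncated at $DL$.

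For $1\le a<D$ and $u\in I_a$, a driver pushes $c$ from $a-1$ to $a$ at step $u-1$ with probability $1/(aL-u+1)$. The times $\tau_1,\dots,\tau_{D-1}$ are then independent and uniform on $I_1,\dots,I_{D-1}$.

For each $v\in I_1^\circ\times\dots\times I_D^\circ$, attach to $c$ a leaf that starts in state $1$.

- For $1\le a<D$, the probability that $c$ pushes this leaf from $a$ to $a+1$ is one at step $v_a$. By the rules of $\mathcal M_D$, the push requires $c$ to be in state $a$, that is, $\tau_a\le v_a$.
- At step $v_D-1$, the leaf, if in state $D-1$, pushes $c$ from $D-1$ to $D$ with probability $1-e^{-\kappa_v}$, where $\kappa_v>0$.

From time $(D-1)L$ on, this leaf is in state $D-1$ exactly when $\tau_a\le v_a$ for all $a\le D-2$ and $\tau_{D-1}>v_{D-1}$. For $s\in I_D^\circ$ we obtain

$$-\ln\Pr[\tau_D>s\mid\tau_1,\dots,\tau_{D-1}]=\sum_v\kappa_v\,\mathbb 1[v_D\le s]\,\mathbb 1[\tau_{D-1}>v_{D-1}]\prod_{a=1}^{D-2}\mathbb 1[\tau_a\le v_a].$$

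The right side applies to $\kappa$ a tensor product of triangular matrices of full column rank. Hence the law $\rho$ of $\tau\in I_1\times\dots\times I_D$ determines $\kappa$.

On the connecting edge, $c$ pushes $j$ from $a$ to $a+1$ with probability $1/2$. This holds at the steps $s<aL$ if $1\le a\le D-2$, and at all steps if $a=D-1$.

**The rest of the tree.** Fix $u\in I_1\times\dots\times I_D$. Node $j$ starts in state $0$. For $1\le a<D$, a driver pushes it from $a-1$ to $a$ with probability one at step $u_a-1$.

Put $e_a=aL$ for $a\le D-2$, and $e_{D-1}=u_D$. Attach to $j$ a leaf $o$ that starts in state $1$. For $1\le a<D$, the probability that $j$ pushes $o$ from $a$ to $a+1$ is one at step $e_a$. Then $\sigma_o^t=D$ exactly when $\sigma_j^{e_a}=a$ for all $1\le a<D$.

This event says that $j$ enters each state $a$ at time $u_a$, and then escapes the pushes of $c$ until time $e_a$. Given $\tau$, the number of steps at which it must escape is

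- $aL-\max(u_a,\tau_a)$ for $a\le D-2$;
- $\min(u_D,\tau_D)-\max(u_{D-1},\tau_{D-1})$ for $a=D-1$.

Therefore, with a constant $C>0$,

$$P^o_D(t)=C\sum_\tau\rho(\tau)\,2^{-\min(u_D,\tau_D)}\prod_{a=1}^{D-1}2^{\max(u_a,\tau_a)}. \tag{C1}$$

For a positive, strictly monotone $f$, the matrix $f(\max(u,\tau))$ on an integer interval is invertible. Indeed, subtracting row $u+1$ from row $u$ gives $(f(u)-f(u+1))\mathbb 1[\tau\le u]$, and the last row is a nonzero constant. Reversing the order gives the same conclusion for $\min$. Thus the marginals (C1), taken over all $u$, determine $\rho$, and hence $\kappa$.

An exact summary therefore gives a continuous injection of $(0,\infty)^{(L-1)^D}$ into $\mathbb R^R$. By Brouwer's invariance of domain, $R\ge(L-1)^D$.

For $D=2$, the drivers serve only the transition $0\to1$. Replacing them by spontaneous transitions gives an instance of $\mathcal L_2$. This proves Theorem 2.

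## Appendix D: Derivation of the bound on the number of operations

We encode a truth assignment in the times that the center of a star spends in its states. Modulo a prime, the leaves will give weight zero to every assignment that violates a clause.

### 1. Marginals on a star

The center $c$ starts in state $0$. For $0\le a\le D-2$, a *clock* moves it from $a$ to $a+1$ with probability $1-w_a$ per step. The clock is a driver in $\mathcal M_D$, and the spontaneous transition in $\mathcal L_D$.

The remaining leaves are *test leaves*, each with its own parameters $\gamma,x_0,\dots,x_{D-1}$. With probability $1-\gamma$, a test leaf starts in state $D$ and does nothing. Otherwise it behaves as follows.

- In $\mathcal L_D$, it starts in state $D-1$. The center in state $a\le D-2$ pushes it with probability $1-x_a$. While in state $D-1$, it pushes the center from $D-1$ to $D$ with probability $1-x_{D-1}$.
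- In $\mathcal M_D$, it starts in state $1$. It pushes the center from $0$ to $1$ with probability $1-x_0$, and from $D-1$ to $D$ with probability $1-x_{D-1}$. For $1\le a\le D-2$, the center pushes it from $a$ to $a+1$ with probability $1-x_a$.

Consider a trajectory of the center that is in state $D-1$ at time $s$. Let $0=\tau_0<\dots<\tau_{D-1}$ be its entrance times. Set $\tau_D=s$, $\ell_a=\tau_{a+1}-\tau_a$ and $\xi_a=x_a^{\ell_a}$. With this trajectory imposed, a test leaf sends no push with probability $1-\gamma g(\xi)$, where

$$g_{\mathcal L}(\xi)=\xi_0\cdots\xi_{D-2}(1-\xi_{D-1}),\qquad g_{\mathcal M}(\xi)=1-\xi_0+\xi_0\prod_{a=1}^{D-1}(1-\xi_a). \tag{D1}$$

Indeed, to push in $\mathcal L_D$, the leaf must survive the first $D-1$ phases and then push in the last. In $\mathcal M_D$, it either pushes in phase $0$, or else advances in each of the phases $1,\dots,D-2$ and pushes in the last. A leaf that misses one of these phases never advances again.

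Index the test leaves by $\pi$, and put

$$\Psi(\ell)=\prod_{a=0}^{D-2}w_a^{\ell_a}\prod_\pi\Big[1-\gamma_\pi\, g\big(x_{\pi,0}^{\ell_0},\dots,x_{\pi,D-1}^{\ell_{D-1}}\big)\Big].$$

The factorization of Appendix A gives

$$P^c_{D-1}(s)=\begin{cases}\displaystyle\prod_{a=0}^{D-2}(w_a^{-1}-1)\sum_\ell\Psi(\ell)&\text{in }\mathcal L_D,\\[2ex]\displaystyle\prod_{a=1}^{D-2}(w_a^{-1}-1)\sum_\ell\big[\Psi(\ell_0-1,\ell_1,\dots,\ell_{D-1})-\Psi(\ell)\big]&\text{in }\mathcal M_D.\end{cases} \tag{D2}$$

The sums run over $\ell_0,\dots,\ell_{D-2}\ge1$ and $\ell_{D-1}\ge0$ with $\sum_a\ell_a=s$. The difference in the second line is identity (1) at the first flip.

Let $F(s)$ be the sum of $\Psi(\ell)$ over the vectors with total $s$ and *all* coordinates positive. The two sums in (D2) equal $F(s)$ and $F(s-1)-F(s)$ respectively, up to values of $\Psi$ at vectors with a zero coordinate. Over all $s\le t$ there are only $O(t^{D-1})$ such vectors, and $F(0)=0$.

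Consequently, modulo any prime for which all $w_a\not\equiv0,1$, the marginals yield $F(1),\dots,F(t)$ after $O(t^{D-1})$ evaluations of $\Psi$.

### 2. Roots of unity

**Lemma 2.** *Let $m_0,\dots,m_{D-1}$ be odd and pairwise coprime. Let $\xi_a$ and $\xi_a^*$ be complex $m_a$-th roots of unity, with $\xi_a^*\ne1$ for all $a$. For either function in (D1), $g(\xi^*)\ne0$, and $g(\xi)=g(\xi^*)$ only if $\xi=\xi^*$.*

*Proof.* By coprimality, a product of such roots determines its factors. We also use the identity $1-\xi_a=-\xi_a(1-\bar\xi_a)$.

Clearly $g_{\mathcal L}(\xi^*)\neq0$. Wherever $g_{\mathcal L}\ne0$,

$$g_{\mathcal L}/\bar g_{\mathcal L}=-(\xi_0\cdots\xi_{D-2})^2\,\xi_{D-1}.$$

This determines $\xi$, since the orders are odd.

Next write $g_{\mathcal M}=1-\xi_0(1-\Pi)$, with $\Pi=\prod_{a\ge1}(1-\xi_a)$. If $\Pi\ne0$, then

$$\Pi/\bar\Pi=(-1)^{D-1}\xi_1\cdots\xi_{D-1},$$

so $\Pi$ determines $\xi_1,\dots,\xi_{D-1}$. The same identity shows that $\Pi^*\ne1$, because $\xi_1^*\cdots\xi_{D-1}^*\ne\pm1$.

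Both $\Pi$ and $\Pi^*$ lie in the cyclotomic field of order $m_1\cdots m_{D-1}$. This field contains no $m_0$-th root of unity other than $1$.

If $g_{\mathcal M}(\xi^*)=0$, then $1/\xi_0^*=1-\Pi^*$ would lie in this field, which is impossible. If $g_{\mathcal M}(\xi)=g_{\mathcal M}(\xi^*)$, then $\xi_0^*/\xi_0=(1-\Pi)/(1-\Pi^*)$ lies in it. Hence $\xi_0=\xi_0^*$ and $\Pi=\Pi^*\ne0$, so $\xi=\xi^*$. ∎

### 3. Encoding of a formula

Take a $k$-CNF formula on $n$ variables, with $k$ fixed and $n$ large. Put

$$\beta=\lceil2\log_2n\rceil,\qquad\nu=\lceil n/(D\beta)\rceil,\qquad t=D\,2^{(\beta+1)\nu}=2^{n/D+o(n)} .$$

By the prime number theorem, we can choose disjoint sets $\mathcal P_0,\dots,\mathcal P_{D-1}$, each consisting of $2\nu$ primes in $(2^\beta,2^{\beta+1})$. Split the variables into $D\nu$ blocks of size at most $\beta$. Assign the blocks to distinct primes, using $\nu$ primes from each $\mathcal P_a$.

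A vector $\ell\in\{1,\dots,t\}^D$ encodes an assignment: the block of $q\in\mathcal P_a$ reads the lowest binary digits of $\ell_a\bmod q$. This encoding has two properties.

**Property 1.** By the Chinese remainder theorem, every assignment is encoded by some $\ell$ with $1\le\ell_a\le t/D$ for all $a$.

**Property 2.** The product of the primes of $\mathcal P_a$ exceeds $2^{2\beta\nu}>t$. Hence at least one of them does not divide $\ell_a$.

A *pattern* is a list $\pi=(m_a,r_a)_{0\le a<D}$. Here $m_a$ is a product of at most $k+1$ distinct primes of $\mathcal P_a$, and $0<r_a<m_a$. There are $n^{O(1)}$ patterns. A vector $\ell$ *matches* $\pi$ if $\ell_a\equiv r_a\pmod{m_a}$ for all $a$.

A pattern is *bad* if, for some clause, the primes carrying its variables all divide $\prod_am_a$, and the residues $r_a$ make that clause false.

A vector encodes a satisfying assignment if and only if it matches no bad pattern. One direction is immediate. For the other, suppose that $\ell$ violates a clause. Take the primes of that clause and, in each $\mathcal P_a$, one prime supplied by Property 2. The residues of $\ell$ then form a bad pattern.

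### 4. Time-independent parameters

Let $\Lambda=2^{2n+o(n)}$ be the product of all the chosen primes. Put $b_0=\lceil2^{\delta n}\rceil$, where $\delta>0$ is fixed below.

We use the Siegel–Walfisz theorem [17] in the following form. For fixed $A$, the number of primes $p\le X$ with $p\equiv1\pmod\Lambda$ is $(1+o(1))X/(\varphi(\Lambda)\ln X)$, uniformly in $\Lambda\le(\ln X)^A$.

Take $A=3/\delta$. A random integer congruent to $1$ modulo $\Lambda$ in $(2^{b_0},2^{b_0+1})$ is then prime with probability $\Omega(1/b_0)$. So we can find such a prime $p$ in time $\mathrm{poly}(b_0)$, with failure probability $o(1)$. Raising random residues to the power $(p-1)/\Lambda$ likewise gives an element $\omega\in\mathbb F_p$ of order $\Lambda$.

The assignment $e^{2\pi i/\Lambda}\mapsto\omega$ defines a ring homomorphism $\mathbb Z[e^{2\pi i/\Lambda}]\to\mathbb F_p$. We claim that, for the moduli of any pattern, Lemma 2 remains true in $\mathbb F_p$.

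Indeed, put $m=\prod_am_a=n^{O(1)}$. The nonzero numbers $g(\xi^*)$ and $g(\xi)-g(\xi^*)$ lie in $\mathbb Z[e^{2\pi i/m}]$, and their conjugates have modulus at most $2^{D+1}$. Their norms are therefore nonzero integers of modulus at most $2^{(D+1)m}<p$. Each number divides its norm in this ring, so its image in $\mathbb F_p$ is nonzero.

For each bad pattern $\pi$, create a test leaf whose parameters modulo $p$ are

$$x_{\pi,a}=\omega^{\Lambda/m_a},\qquad\gamma_\pi=1/g\big(x_{\pi,0}^{r_0},\dots,x_{\pi,D-1}^{r_{D-1}}\big).$$

By Lemma 2, its factor in $\Psi(\ell)$ vanishes exactly when $\ell$ matches $\pi$.

Choose the $w_a$ independently and uniformly in $\mathbb F_p\setminus\{0,1\}$. Represent each required residue $v\in\{1,\dots,p-1\}$ by the probability $v/(p+1)$, which is congruent to it. This defines a time-independent model with $N=n^{O(1)}$ and $b=O(b_0)$.

If the formula is unsatisfiable, all $F(s)$ with $s\le t$ vanish modulo $p$.

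If it is satisfiable, Property 1 gives a satisfying $\ell$ with total $s\le t$. Distinct vectors with total $s$ contribute distinct monomials in $w_0,\dots,w_{D-2}$. Thus $F(s)$ is a nonzero polynomial in these variables, of degree at most $t$. By the Schwartz–Zippel lemma [18], it vanishes with probability at most $t/(p-2)=o(1)$.

The marginals modulo $p$ therefore decide satisfiability. Suppose that an algorithm as in (a) exists. We may assume $\varepsilon\le1$, and reduce its error by repetition. The whole procedure then takes time

$$t^{D-\varepsilon}(Nb_0)^{C}=2^{(1-\varepsilon/D+C\delta+o(1))n},$$

where $C$ depends on neither $k$ nor $\delta$. The choice $\delta=\varepsilon/(2CD)$ contradicts SETH. This proves (a).

### 5. Time-dependent parameters

We now replace the parameters by congruent time-dependent ones, for which the marginals have a short common denominator.

Suppose that for each $0\le s\le t$ we are given a nonzero residue modulo $p$, and a positive integer $d(s)\le d$ prime to $p$. By the Chinese remainder theorem, the interval $\big((t-s)pd,\,(t-s+1)pd\big]$ contains a multiple of $d(s)$ with that residue. These multiples form a strictly decreasing sequence of positive integers.

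First use this construction, with $d(s)=1$, to obtain sequences $X_{\pi,a}(s)\equiv x_{\pi,a}^s$. Put $Y_{D-1}(s)=1$ and

$$\Delta_a(s)=Y_a(s)\prod_\pi X_{\pi,a}(s)\quad(s\le t),\qquad\Delta_a(t+1)=1 .$$

For $a=D-2,\dots,0$ in turn, construct a decreasing sequence $Y_a(s)\equiv w_a^s$ whose terms are divisible by $\Delta_{a+1}(s)\Delta_{a+1}(s+1)$. All these integers are prime to $p$ and have $O(Nb_0)$ bits. They can be computed in time $t\,\mathrm{poly}(N,b_0)$.

At step $s$, replace $x_{\pi,a}$ by $X_{\pi,a}(s+1)/X_{\pi,a}(s)$, and $w_a$ by $Y_a(s+1)/Y_a(s)$. The new parameters lie in $(0,1)$ and are congruent to the old ones. Marginals are integer polynomials in the parameters, so their residues are unchanged.

In the expansion that led to (D2), the products over steps now telescope.

- Since $g$ is multilinear with integer coefficients, the factor of leaf $\pi$ has a denominator dividing $(p+1)\prod_aX_{\pi,a}(\tau_a)$.
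- In each term, clock $a$ contributes $Y_a(\tau_{a+1})/Y_a(\tau_a)$ or $Y_a(\tau_{a+1}-1)/Y_a(\tau_a)$. Both numerators are multiples of $\Delta_{a+1}(\tau_{a+1})$.

All denominators evaluated at $\tau_1,\dots,\tau_{D-1}$ therefore cancel. With $Z=(p+1)^N\Delta_0(0)$, every $Z\,P^c_{D-1}(s)$ is an integer.

Take $b=O(Nb_0)$ large enough to hold the parameters and to make $2^b>2Z$. An approximation to within $2^{-b}$ then gives each marginal exactly, and hence modulo $p$. The preceding reduction applies with the same form of time bound. This proves (b), and completes the proof of Theorem 3.

## References

[1] I. Neri and D. Bollé, J. Stat. Mech. P08009 (2009).

[2] Y. Kanoria and A. Montanari, Ann. Appl. Probab. **21**, 1694 (2011).

[3] B. Karrer and M. E. J. Newman, Phys. Rev. E **82**, 016101 (2010).

[4] A. Y. Lokhov, M. Mézard, H. Ohta and L. Zdeborová, Phys. Rev. E **90**, 012801 (2014).

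[5] A. Y. Lokhov, M. Mézard and L. Zdeborová, Phys. Rev. E **91**, 012811 (2015); arXiv:1407.1255.

[6] H. Sun, D. Saad and A. Y. Lokhov, Phys. Rev. X **11**, 011048 (2021).

[7] T. Barthel, C. De Bacco and S. Franz, Phys. Rev. E **97**, 010104 (2018).

[8] S. Crotti and A. Braunstein, arXiv:2303.17403.

[9] J. Cocomello, M. Davydov and K. Ramanan, arXiv:2502.05156.

[10] F. Altarelli, A. Braunstein, L. Dall'Asta, A. Lage-Castellanos and R. Zecchina, Phys. Rev. Lett. **112**, 118701 (2014).

[11] F. J. Díez and S. F. Galán, Int. J. Intell. Syst. **18**, 165 (2003).

[12] T. Šingliar and D. Dash, Proc. UAI (2008); arXiv:1206.3289.

[13] D. A. Plaisted, Theor. Comput. Sci. **31**, 125 (1984).

[14] J. Bi, Q. Cheng and J. M. Rojas, arXiv:1204.1113.

[15] R. Williams, Theor. Comput. Sci. **348**, 357 (2005).

[16] R. Impagliazzo and R. Paturi, J. Comput. Syst. Sci. **62**, 367 (2001).

[17] H. Davenport, *Multiplicative Number Theory*, 3rd ed. (Springer, 2000), Chap. 22.

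[18] J. T. Schwartz, J. ACM **27**, 701 (1980).
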